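# Sample-optimal proportional error bounds for bilinear Koopman surrogates of smooth control-affine systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman-based controllers with exponential stability guarantees rely on surrogate models whose error is proportional to the state and the input. We determine how much data such a bound requires. We consider control-affine systems on a cube with a known $C^s$ bound, $s\ge2$, and successor states corrupted by sub-Gaussian noise of known level. For sampling period $\Delta t$ and accuracy $\varepsilon$, we construct a bilinear surrogate whose full error has proportionality constants $O(\varepsilon\Delta t)$ in the state and $O(\varepsilon\Delta t+\Delta t^2)$ in the input. Neither dictionary invariance nor a bound on the projection error is assumed. For small $\varepsilon$ and Gaussian or zero noise, our sample placement is optimal up to a constant factor among all methods, including adaptive ones. The dictionary size has optimal order among plant-independent dictionaries, and the term $\Delta t^2$ cannot be removed. If the linearization is stabilizable, the surrogate yields an exponentially stabilizing feedback on any compact subset of the constrained null-controllable set, once $\varepsilon+\Delta t$ is small enough.

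## 1 Introduction

Extended dynamic mode decomposition (EDMD; Williams et al., 2015) approximates the Koopman operator by regression on a finite dictionary of observables. For control-affine systems it leads to bilinear models (Peitz et al., 2020), whose estimation error can be bounded from finite data (Nüske et al., 2023). Robust exponential stabilization calls for an error bound that also vanishes at the equilibrium.

The SafEDMD framework of Strässer et al. (2024) provides such *proportional* bounds without derivative data. For $d$ exact i.i.d. samples and confidence $1-\delta$, their Theorem 3.1 compares the surrogate with the *projected* Koopman operator, with constants $O((\delta d)^{-1/2}+\Delta t^2)$. A proportional bound on the projection error is an additional hypothesis. Noisy and dependent data are left open.

The closest subsequent result is Theorem 5 of Strässer et al. (2025), which bounds the full error of a bilinear kernel surrogate for exact data. Its state constant has the form
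$$O\big(h^{k-1/2}\|\Phi\|_{\mathcal N_k}+\Delta t^2\|K_{\mathcal X}^{-1}\|\big),$$
with fill distance $h$, kernel smoothness $k$, native-space norm $\|\cdot\|_{\mathcal N_k}$ and kernel matrix $K_{\mathcal X}$. The second term grows as data are added. The first has no factor $\Delta t$, although the decrease of a Lyapunov function over one step is only of order $\Delta t$.

Bold et al. (2024) and Schimperna et al. (2025) derive fill-distance bounds for nonlinear kernel surrogates, and the latter deduce asymptotic stability of predictive control under cost controllability. Chatzikiriakos et al. (2024) treat stochastic noise for bilinear plants. Recent designs continue to take a proportional bound as a hypothesis (Higuchi and Sato, 2026; Strässer et al., 2026). We are not aware of earlier lower bounds on the data needed to obtain one.

For smooth systems in the setting of Section 2, our contributions are as follows.

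1. We prove a proportional bound on the full error, simultaneously for all $C^{s+1}$ observables, from noisy and possibly dependent data. Its state constant tends to zero at *fixed* $\Delta t$ (Theorem 3.1).
2. We prove matching lower bounds for Gaussian or zero noise, including the logarithmic factors. They also show that uniform i.i.d. sampling is polynomially suboptimal (Theorem 3.2).
3. For any Lipschitz dictionary containing the state, the same data certify constants close to the best ones available with full knowledge of the plant (Corollary 3.3).
4. We give a controller design that succeeds for small $\varepsilon+\Delta t$ whenever the linearization is stabilizable (Theorem 4.1).

We use classical tools: local polynomial regression (Stone, 1980, 1982), norming sets (Wendland, 2004), partitions of unity (Babuška and Melenk, 1997) and hypercubes of bump functions (Tsybakov, 2009). Refining the resolution toward an equilibrium is familiar from quantized control (Elia and Mitter, 2001). The logarithmic cost of recovering many bits from adaptive noisy queries goes back to Feige et al. (1994). The new ingredients are the grading of cells and samples that is optimal for proportional bounds, its transfer to lifted dynamics, and a lower bound that matches it on every scale.

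Section 2 fixes the setting, Section 3 presents the surrogate and its error analysis, and Section 4 treats controller design. Section 5 concludes, and the longer proofs are in the appendices.

## 2 Koopman surrogates and sampled data

### 2.1 Bilinear Koopman representation

Consider the unknown system
$$\dot x=f(x)+G(x)u,\qquad G=[g_1\ \cdots\ g_m],\tag{1}$$
with $\mathbb X=[-1,1]^n$ and $\mathbb U=[-1,1]^m$. Vector norms are Euclidean, and derivatives carry the induced norms. We write $\|h\|_E=\sup_E\|h\|$ and
$$|h|_k=\max_{1\le j\le k}\|D^jh\|_{\mathbb R^n},\qquad \|h\|_{C^k}=\max\{\|h\|_{\mathbb R^n},|h|_k\}.$$

Fix a known integer $s\ge2$ and a known $M>0$. The plant belongs to the class $\Sigma$ of systems (1) with $f,g_i\in C^s$, $f(0)=0$ and $\|f\|_{C^s},\|g_i\|_{C^s}\le M$. Invariance of $\mathbb X$ is not required. **Throughout, $C$, $c$ and the constants implicit in $\asymp$ are positive and depend only on $(n,m,s,M)$.**

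For $\Delta t\in(0,1]$, let $F(x,u)$ be the state reached from $x$ after time $\Delta t$ under the constant input $u$. The Koopman operator is $\mathcal K^u\varphi=\varphi(F(\cdot,u))$. Let $e_1,\dots,e_m$ be the unit inputs and $e_0=0$. Put
$$F_i=F(\cdot,e_i),\qquad \lambda_0(u)=1-\sum_{i=1}^m u_i,\qquad \lambda_i(u)=u_i\quad(i\ge1).$$

A *lifting* is a map $\Phi:\mathbb R^n\to\mathbb R^N$ with Lipschitz constant $L_\Phi$ and $\Phi(0)=0$ whose first $n$ components are the state. Thus $\|x\|\le\|\Phi(x)\|\le L_\Phi\|x\|$. A bilinear surrogate is a map
$$\mathcal M(x,u)=A\Phi(x)+B_0u+\sum_{i=1}^m u_iB_i\Phi(x).\tag{2}$$
The bound required by the SafEDMD controller design is
$$\|\Phi(F(x,u))-\mathcal M(x,u)\|\le c_x\|\Phi(x)\|+c_u\|u\|\quad\text{on }\mathbb X\times\mathbb U.\tag{3}$$

### 2.2 Noisy sampled data

We observe triples $(x_t,u_t,y_t)$, $t=1,\dots,d$, with
$$y_t=F(x_t,u_t)+\xi_t.$$
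For some filtration $(\mathcal F_t)$, the pair $(x_t,u_t)$ is $\mathcal F_t$-measurable and $\xi_t$ is $\mathcal F_{t+1}$-measurable. For a known $\sigma\ge0$,
$$\mathbb E[\exp(a^\top\xi_t)\mid\mathcal F_t]\le\exp(\sigma^2\|a\|^2/2)\quad\text{for all }a\in\mathbb R^n.\tag{4}$$
We abbreviate $\tau=\sigma/\Delta t$.

The sampling is *$(b,\kappa)$-exciting*, with $b\in\mathbb N$ and $\kappa\in(0,1]$, if for all $0\le t\le d-b$, $0\le i\le m$ and Borel sets $E\subseteq\mathbb X$,
$$\mathbb P\big(x_{t'}\in E,\ u_{t'}=e_i\text{ for some }t<t'\le t+b\ \big|\ \mathcal F_t\big)\ge\kappa\operatorname{vol}(E).\tag{5}$$
Interleaving uniform i.i.d. batches for the $m+1$ inputs gives $b=m+1$ and $\kappa=2^{-n}$. A single trajectory $x_{t+1}=y_t$ driven by process noise is also admissible if it satisfies (5).

## 3 A graded bilinear surrogate with optimal error bounds

Fix $\varepsilon\in(0,1/2]$ and $\delta\in(0,1/8]$. At distance $r$ from the origin, we can tolerate an error $\varepsilon\Delta t\,r$. We choose both the cell size and the number of samples per cell to meet this tolerance.

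Let $J\ge1$ be the smallest integer with $2^{-J(s-1)}\le\varepsilon$, and let $r_j=2^{j-J}$ for $0\le j\le J$. The family $\mathcal P_0$ consists of the single cube $Q_0=[-r_0,r_0]^n$, of side $\ell_0=2r_0$. For $j\ge1$, the family $\mathcal P_j$ tiles the shell $r_{j-1}\le\|x\|_\infty\le r_j$ by cubes of side
$$\ell_j=2^{\lfloor j/s\rfloor}r_0\le r_{j-1}.$$
Set $\mathcal P=\bigcup_j\mathcal P_j$, $N_j=|\mathcal P_j|$ and $\beta=n(s-1)/s$. We have $2^{1-s}\varepsilon<r_0^{s-1}\le\varepsilon$, and $N_j=(2^n-1)(r_j/\ell_j)^n$ for $j\ge1$. Therefore
$$4^{-s}\varepsilon r_j\le\ell_j^s\le2^s\varepsilon r_j,\qquad 2^{j\beta}\le N_j\le4^n2^{j\beta},\qquad|\mathcal P|\asymp\varepsilon^{-n/s}.\tag{6}$$

Let $Q^*$ be the cube $Q$ dilated by $3/2$ about its center $z_Q$. Choose smooth functions $\chi_Q\ge0$, supported in $Q^*$, with $\sum_Q\chi_Q=1$ on $\mathbb X$.

Split each cube into $q^n$ congruent *bins*, where $q=4ns^2$, and assign each boundary point to one bin. Define
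$$\Lambda_j=j+\log(1/\delta),\qquad k_j=1+\big\lfloor\tau^2(\varepsilon r_j)^{-2}\Lambda_j\big\rfloor.\tag{7}$$
For $Q\in\mathcal P_j$, the set $T_{Q,i}$ collects the indices of the first $k_j$ samples with input $e_i$ in each bin of $Q$, as far as they exist. The data *cover* $\mathcal P$ if all these quotas are filled. In that case, $R_{Q,i}(w_t)$ denotes the least-squares fit to values $w_t$ at the points $x_t$, $t\in T_{Q,i}$, by a polynomial of degree at most $s-1$.

**Algorithm 1 (graded bilinear EDMD).** *Input:* data covering $\mathcal P$ and an observable $\varphi$.

1. For each $Q$ and $i$, denoise the successors: $\hat y_t=x_t+[R_{Q,i}(y_{t'}-x_{t'})](x_t)$ for $t\in T_{Q,i}$.
2. Fit the lifted increments: $p_{Q,i}=R_{Q,i}(\varphi(\hat y_t)-\varphi(x_t))$.
3. Replace $p_{Q_0,0}$ by $p_{Q_0,0}-p_{Q_0,0}(0)$.

*Output:*
$$\mathcal K_d^u\varphi=\varphi+\sum_{i=0}^m\lambda_i(u)\sum_{Q\in\mathcal P}\chi_Q\,p_{Q,i}.$$

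Denoising before lifting avoids the bias of $\varphi(y_t)$. Fitting increments produces the factor $\Delta t$ in the error.

To obtain a finite model, stack the functions $\chi_Q(x)x^\nu$ with $|\nu|\le s-1$ and $(Q,\nu)\ne(Q_0,0)$ into a vector $\Psi$. Then
$$\Phi_\varepsilon(x)=\big(x,\ \Psi(x)/|\Psi|_{s+1}\big)$$
is a lifting with $|\Phi_\varepsilon|_{s+1}\le2$. It depends on neither the plant nor the data.

The two relevant sample sizes are
$$d_{\rm opt}=\varepsilon^{-n/s}+\tau^2\cdot\begin{cases}\varepsilon^{-2s/(s-1)}\log\frac1\delta,&\beta<2,\\[2pt] \varepsilon^{-2s/(s-1)}\log\frac1\varepsilon\,\log\frac1{\varepsilon\delta},&\beta=2,\\[2pt] \varepsilon^{-2-n/s}\log\frac1{\varepsilon\delta},&\beta>2,\end{cases}$$
$$d_{\rm uni}=\varepsilon^{-n/(s-1)}\big(1+\tau^2\varepsilon^{-2s/(s-1)}\big)\log\tfrac1\delta.$$

**Theorem 3.1.** *There are constants $C_0,C$, depending only on $(n,m,s,M)$, with the following property. Let the plant belong to $\Sigma$, let (4) hold, and suppose that either*

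*(a) the samples are placed so as to cover $\mathcal P$, which is possible with $d\le Cd_{\rm opt}$ samples chosen in advance, or*

*(b) the sampling is $(b,\kappa)$-exciting and $d\ge C(b/\kappa)\,d_{\rm uni}$.*

*Then, with probability at least $1-\delta$, the data cover $\mathcal P$ and*
$$\|(\mathcal K^u\varphi)(x)-(\mathcal K_d^u\varphi)(x)\|\le|\varphi|_{s+1}\big(\bar c_x\|x\|+\bar c_u\|u\|\big)\tag{8}$$
*holds for all $(x,u)\in\mathbb X\times\mathbb U$ and all vector-valued $\varphi\in C^{s+1}$, of any dimension, with $|\varphi|_{s+1}<\infty$. Here*
$$\bar c_x=C_0\,\varepsilon\Delta t,\qquad\bar c_u=C_0\,(\varepsilon\Delta t+\Delta t^2).$$
*Moreover, $\Phi_\varepsilon$ has dimension $N\le C\varepsilon^{-n/s}$. On $\mathbb X$, the map $\mathcal K_d^u\Phi_\varepsilon$ has the form (2) and satisfies (3) with $c_x=2\bar c_x$ and $c_u=2\bar c_u$.*

**Proof (sketch).** On a cube in $\mathcal P_j$, the approximation error and the averaged noise are both $O(\varepsilon\Delta t\,r_j)$. For $j\ge1$, this is $O(\varepsilon\Delta t\|x\|)$. On $Q_0$, we bound the derivative of the error instead. The bilinearization error vanishes at $u=0$, so it enters only $\bar c_u$. Appendix A gives the full proof. □

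For exact data and placement (a), the state constant is $O(\Delta t\,d^{-s/n})$. No conditioning constant of the dictionary appears. The bound (8) is homogeneous in $\varphi$, so it does not depend on how observables are scaled.

We bound the full error directly because its two usual parts need not be proportional separately. For example, take $f(x)=x^2(1-x^2)$ on $[-1,1]$ and the dictionary $\{1,x\}$. At the origin, the $L^2$ projection of $F_0$ equals the mean of $F_0(x)-x$, which is positive, while the plant and the surrogate both give zero. The splitting used by Strässer et al. (2024) thus needs the projection to preserve the equilibrium, as it does for invariant dictionaries.

For the converse, call a map $\tilde F_0:\mathbb X\to\mathbb R^n$ *$\varepsilon$-accurate* if
$$\|F_0(x)-\tilde F_0(x)\|\le\varepsilon\Delta t\|x\|\quad\text{on }\mathbb X.$$
Every surrogate satisfying (3) with $L_\Phi c_x\le\varepsilon\Delta t$ provides such a map through its first $n$ rows.

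**Theorem 3.2.** *There are $c,\varepsilon_0>0$, depending only on $(n,m,s,M)$, such that the following holds for $\varepsilon\le\varepsilon_0$, $\delta\le1/8$, $\Delta t\le1$ and independent Gaussian noise with mean zero and covariance $\sigma^2I$, $\sigma\ge0$.*

*(i) Suppose a method makes $d$ queries $(x_t,u_t)$, possibly adaptive and randomized. If for each plant in $\Sigma$ it returns an $\varepsilon$-accurate map with probability at least $1-\delta$, then $d\ge c\,d_{\rm opt}$.*

*(ii) If, in addition, the states $x_t$ are i.i.d. uniform on $\mathbb X$, then $d\ge c\,d_{\rm uni}$.*

*(iii) If a linear space of functions contains the components of an $\varepsilon$-accurate map for every plant in $\Sigma$, then its dimension is at least $c\,\varepsilon^{-n/s}$.*

*(iv) For some plant in $\Sigma$, (3) implies $c_u\ge c\,\Delta t^2$ for every lifting and every bilinear surrogate.*

**Proof (sketch).** We place a bump of unknown sign in each cube of a graded partition. An accurate map reveals all the signs, and an analysis of their posterior distribution bounds the number of queries needed in each shell. Appendix B gives the full proof, including (iii) and (iv). □

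The three cases of $d_{\rm opt}$ reflect where the samples that average out noise are spent. For $\beta<2$, which includes all systems with $n\le2$, they concentrate near the equilibrium. For $\beta>2$, they concentrate in the outer shells. These two exponents correspond to a finite-difference estimate of $Df(0)$ and to the uniform regression rate of Stone (1982). For $\beta=2$, all scales contribute and a second logarithm appears.

As an example, let $n=s=2$ and fix $\delta$. Graded sampling needs on the order of $\varepsilon^{-1}+\tau^2\varepsilon^{-4}$ samples. Uniform sampling needs on the order of $\varepsilon^{-2}+\tau^2\varepsilon^{-6}$, whatever the estimator.

One may prefer a small dictionary chosen from prior knowledge. Let $\hat F(x,u)=(\mathcal K_d^u\,\mathrm{id})(x)$. For a lifting $\Phi$, let $\mathcal S$ be the set of triples $(\mathcal M,c_x,c_u)$ satisfying (3). Let $\hat{\mathcal S}$ be the set of triples satisfying
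$$\|\Phi(\hat F(x,u))-\mathcal M(x,u)\|\le(c_x-L_\Phi\bar c_x)\|\Phi(x)\|+(c_u-L_\Phi\bar c_u)\|u\|$$
on $\mathbb X\times\mathbb U$. This semi-infinite constraint is convex in the matrices and the constants, and it involves only known quantities.

**Corollary 3.3.** *If (8) holds, then for every lifting $\Phi$, even one chosen from the data,*
$$\mathcal S+(0,\,2L_\Phi\bar c_x,\,2L_\Phi\bar c_u)\subseteq\hat{\mathcal S}\subseteq\mathcal S.$$

**Proof.** By (8) with $\varphi=\mathrm{id}$ and $\|x\|\le\|\Phi(x)\|$,
$$\|\Phi(F(x,u))-\Phi(\hat F(x,u))\|\le L_\Phi\big(\bar c_x\|\Phi(x)\|+\bar c_u\|u\|\big).$$
Both inclusions follow from the triangle inequality. □

Thus every element of $\hat{\mathcal S}$ satisfies (3), projection error included. Every valid bound is recovered up to an additive term that depends on the dictionary only through $L_\Phi$.

The matrices associated with $\Phi_\varepsilon$ may be large. For smoother plants, a longer dictionary avoids this without additional data. The argument uses the Koopman invariance of Sobolev spaces, as in Köhne et al. (2025).

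**Proposition 3.4.** *Let $s>n/2+2$. There are nested liftings $\Phi^N$ of dimension $N\ge n$ with $L_{\Phi^N}\le C$, and numbers $\eta_N\to0$, all depending only on $(n,s)$, with the following property. If (8) holds, then $\hat{\mathcal S}$ contains a triple with*
$$\|A\|,\ \|A+B_i\|\le1+C\Delta t\quad(i\ge1),\qquad\|B_0\|\le C\Delta t,$$
$$c_x\le C(\varepsilon\Delta t+\eta_N),\qquad c_u\le C(\varepsilon\Delta t+\Delta t^2).$$

The proof is in Appendix C.

## 4 Controller design with guaranteed feasibility

Put $\gamma=\varepsilon+\Delta t$. The one-step error is $O(\gamma\Delta t)$, so it accumulates to only $O(\gamma)$ over a fixed time. We exploit this in a dual-mode design (Michalska and Mayne, 1993) that combines a local gain with robust backward reachability on a grid (cf. Grüne and Junge, 2008; Liu, 2017). These design principles are known. Theorem 3.1 supplies the error bound that lets them work from noisy data.

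The design uses the state rows $\hat F$ of the surrogate and a constant $C_1=C_1(n,m,s,M)\ge1$ fixed in Appendix D. Define
$$\hat A=\frac{D_x\hat F(0,0)-I}{\Delta t},\qquad\hat B=\frac{D_u\hat F(0,0)}{\Delta t}.$$
Maximize $\alpha\ge0$ over $P=P^\top$ and $L$ subject to
$$\alpha I\preceq P\preceq I,\qquad\|L\|\le1,\qquad\hat AP+\hat BL+(\hat AP+\hat BL)^\top\preceq-2\alpha I.\tag{9}$$
The feasible set is compact and contains zero. The design is *accepted* if $C_1\gamma\le\alpha^2$. In that case, set
$$\mu(x)=LP^{-1}x\quad\text{on}\quad\mathcal W_0=\{x:x^\top P^{-1}x\le\alpha^3/C_1^2\}.$$

Next, tile $\mathbb X$ by finitely many cubes $S$ of diameter at most $\Delta t^2$, with centers $z_S$. Let $\mathbb U_\Delta\subset\mathbb U$ be a finite $\Delta t$-net. Write $\mathbb B(z,r)$ for the closed ball, and put $\mathcal B(S,u)=\mathbb B(\hat F(z_S,u),C_1\gamma\Delta t)$. Iterate
$$\mathcal W_{k+1}=\mathcal W_k\cup\bigcup\{S:\mathcal B(S,u)\subseteq\mathcal W_k\text{ for some }u\in\mathbb U_\Delta\}.\tag{10}$$
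For $x\in\mathcal W_{k+1}\setminus\mathcal W_k$, let $\mu(x)$ be an input that adds a cube containing $x$ at this step. The iteration becomes stationary after finitely many steps, and we call its limit $\mathcal X_{\rm RoA}$.

The *constrained null-controllable set* $\mathcal N$ consists of the states from which some measurable $\mathbb U$-valued input drives (1) asymptotically to the origin within the interior of $\mathbb X$.

**Theorem 4.1.** *Let the plant belong to $\Sigma$ and let (8) hold, as it does with probability at least $1-\delta$ under the hypotheses of Theorem 3.1.*

*(i) If the design is accepted, then $\mu$ takes values in $\mathbb U$, and $\mathcal X_{\rm RoA}\subseteq\mathbb X$ is invariant at the sampling instants. There is $\Gamma<\infty$ such that all sample-and-hold solutions of (1) starting in $\mathcal X_{\rm RoA}$ satisfy*
$$\|x(t)\|\le\Gamma e^{-\alpha t/2}\|x(0)\|,\qquad t\ge0.$$

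*(ii) Let $(Df(0),G(0))$ be stabilizable and let $\mathcal C\subset\mathcal N$ be compact. There are $\gamma_0,\alpha_0>0$, depending only on the plant, $\mathcal C$, $s$ and $M$, such that for $\gamma\le\gamma_0$ the design is accepted, $\alpha\ge\alpha_0$ and $\mathcal C\subseteq\mathcal X_{\rm RoA}$.*

**Proof (sketch).** The function $x^\top P^{-1}x$ decreases on $\mathcal W_0$, and (10) leads into $\mathcal W_0$ in finitely many steps. For (ii), we show that (10) captures a tube around a suitable trajectory from each point of $\mathcal C$. Appendix D gives the full proof. □

Theorem 4.1 of Strässer et al. (2024) assumes both (3) and the feasibility of lifted matrix inequalities. Here the error bound and feasibility are both conclusions. This comes at the price of a different design, with a possibly discontinuous feedback and a grid whose size is exponential in $n$. We do not claim that their lifted inequalities become feasible.

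## 5 Conclusion and outlook

For $C^s$ control-affine systems on a cube, we determined the sample complexity of proportional bounds on the full Koopman approximation error, up to constant factors under Gaussian or zero noise. A bilinear surrogate built by local least squares attains it. The same data certify error bounds for other dictionaries and, for plants with stabilizable linearization and small $\varepsilon+\Delta t$, yield a stabilizing feedback.

The results require known $s$, $M$ and $\sigma$, and exactly known sample states $x_t$. The constants can be traced through the proofs, but they are not optimized and grow rapidly with $n$. Noise in $x_t$, and the smallest dictionary compatible with the norm bounds of Proposition 3.4, remain to be studied.

## Appendix A. Proof of Theorem 3.1

### A.1 Increments and bilinearization

**Lemma A.1.** *For $0\le i\le m$, $x\in\mathbb R^n$, $u\in\mathbb U$, and $\varphi\in C^{s+1}$ or $\varphi\in C^2$, respectively,*
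$$\|\varphi\circ F_i-\varphi\|_{C^s}\le C\Delta t\,|\varphi|_{s+1},\tag{A.1}$$
$$\Big\|\varphi(F(x,u))-\sum_{i=0}^m\lambda_i(u)\varphi(F_i(x))\Big\|\le C\Delta t^2|\varphi|_2\|u\|.\tag{A.2}$$

**Proof.** Write $f_u=f+Gu$, and let $X_t(x,u)$ be its flow. By the variational equations and Grönwall's inequality, the $x$-derivatives of $X_t$ of orders $1,\dots,s$ are bounded by $C$ for $t\le1$. Also $\|D\varphi\,f_{e_i}\|_{C^s}\le C|\varphi|_{s+1}$. Differentiating
$$\varphi(F_i(x))-\varphi(x)=\int_0^{\Delta t}(D\varphi\,f_{e_i})(X_t(x,e_i))\,dt$$
up to $s$ times gives (A.1).

The derivatives $Y=D_uX_t$ and $Z=D_u^2X_t$ vanish at $t=0$ and satisfy
$$\|\dot Y\|\le C(\|Y\|+1),\qquad\|\dot Z\|\le C(\|Z\|+\|Y\|^2+\|Y\|).$$
Hence $\|Y\|\le Ct$ and $\|Z\|\le Ct^2$. The Hessian of $u\mapsto\varphi(F(x,u))$ is therefore bounded by $C\Delta t^2|\varphi|_2$ on $\mathbb U$. Its first-order Taylor remainder $\rho$ at $u=0$ satisfies $\|\rho(u)\|\le C\Delta t^2|\varphi|_2\|u\|^2$. The weights $\lambda_i$ reproduce affine functions, so the left side of (A.2) equals $\|\rho(u)-\sum_{i\ge1}u_i\rho(e_i)\|$. This proves (A.2). □

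### A.2 Local regression

For $Q\in\mathcal P_j$ and $|\nu|\le s-1$, let $\pi_\nu(x)=((x-z_Q)/\ell_j)^\nu$, so that $|\pi_\nu|\le1$ on $Q$. For vectors $\zeta_t$, define
$$\mathrm m_{Q,i}(\zeta)=\max_\nu\Big\|\frac1{q^nk_j}\sum_{t\in T_{Q,i}}\pi_\nu(x_t)\zeta_t\Big\|.$$
This is at most the largest $\|\zeta_t\|$ with $t\in T_{Q,i}$.

**Lemma A.2.** *If the data cover $\mathcal P$, the least-squares fits are unique. For $h\in C^s$, the polynomial $p=R_{Q,i}(h(x_t)+\zeta_t)$ satisfies*
$$\|p-h\|_{Q^*}+\ell_j\|D(p-h)\|_{Q^*}\le C\big(\varepsilon r_j\|h\|_{C^s}+\mathrm m_{Q,i}(\zeta)\big).$$

**Proof.** Let $w=\sum_\nu a_\nu\pi_\nu$ be a scalar polynomial. Markov's polynomial inequality gives $\|\partial_lw\|_Q\le2(s-1)^2\ell_j^{-1}\|w\|_Q$ for each coordinate $l$. Within one bin, $w$ therefore varies by at most $2ns^2q^{-1}\|w\|_Q=\frac12\|w\|_Q$.

Consequently, $|w|\ge\frac12\|w\|_Q$ on an entire bin, and this bin holds $k_j$ selected samples. By equivalence of norms for polynomials on the unit cube,
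$$\frac1{q^nk_j}\sum_{t\in T_{Q,i}}w(x_t)^2\ge\frac{\|w\|_Q^2}{4q^n}\ge c\|a\|^2.$$
The normalized Gram matrix thus has an inverse of norm at most $C$. The normal equations now give, in any target dimension,
$$\|R_{Q,i}\zeta\|_{Q^*}+\ell_j\|DR_{Q,i}\zeta\|_{Q^*}\le C\,\mathrm m_{Q,i}(\zeta).\tag{A.3}$$

Let $h_Q$ be the Taylor polynomial of $h$ at $z_Q$ of degree $s-1$. By (6),
$$\|h-h_Q\|_{Q^*}+\ell_j\|D(h-h_Q)\|_{Q^*}\le C\ell_j^s\|h\|_{C^s}\le C\varepsilon r_j\|h\|_{C^s}.$$
Since the fit reproduces polynomials, $p-h_Q=R_{Q,i}((h-h_Q)(x_t)+\zeta_t)$. Applying (A.3) completes the proof. □

**Lemma A.3.** *With probability at least $1-\delta/2$, we have $\mathrm m_{Q,i}(\xi)\le C\varepsilon\Delta t\,r_j$ for all $j$, all $Q\in\mathcal P_j$ and all $i$.*

**Proof.** The case $\sigma=0$ is trivial. Otherwise, fix $Q$, $i$, $\nu$ and a coordinate $l$. The weights $w_t=\mathbf 1\{t\in T_{Q,i}\}\pi_\nu(x_t)$ are $\mathcal F_t$-measurable and satisfy $\sum_tw_t^2\le q^nk_j$.

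Put $Z=\sum_tw_t\xi_{t,l}$. Successive conditioning in (4) gives, for all real $\theta$,
$$\mathbb E\exp\Big(\theta Z-\tfrac12\theta^2\sigma^2\sum_tw_t^2\Big)\le1.$$
Hence $\mathbb Ee^{\theta Z}\le\exp(\theta^2\sigma^2q^nk_j/2)$, and for $K>0$,
$$\mathbb P\Big(|Z|>\sigma\sqrt{2Kq^nk_j\Lambda_j}\Big)\le2e^{-K\Lambda_j}.$$
There are at most $C2^{jn}$ such events on level $j$. Since $\delta\le1/8$, we can fix $K=K(n,m,s)$ so that
$$\sum_{j\ge0}C2^{jn}e^{-K\Lambda_j}=C\delta^K\sum_{j\ge0}(2^ne^{-K})^j\le\delta/2.\tag{A.4}$$
Finally, (7) gives $\sigma\sqrt{\Lambda_j/k_j}\le\varepsilon\Delta t\,r_j$. □

### A.3 Completion of the proof

*Part I: Coverage.* Filling all quotas takes $(m+1)q^n\sum_jN_jk_j$ samples. By (6), (7) and $\varepsilon r_0\asymp\varepsilon^{s/(s-1)}$,
$$\sum_jN_jk_j\asymp|\mathcal P|+\tau^2\sum_j\frac{N_j\Lambda_j}{(\varepsilon r_j)^2}\asymp\varepsilon^{-n/s}+\tau^2\varepsilon^{-\frac{2s}{s-1}}\sum_{j=0}^J2^{j(\beta-2)}\Lambda_j\asymp d_{\rm opt}.\tag{A.5}$$
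For the last step, the sum has order $\Lambda_0$ if $\beta<2$, order $J\Lambda_J$ if $\beta=2$, and order $2^{J(\beta-2)}\Lambda_J$ if $\beta>2$. Moreover, $2^J\asymp\varepsilon^{-1/(s-1)}$. This proves the count in (a).

In case (b), divide the indices into $d'=\lfloor d/b\rfloor$ consecutive blocks of length $b$. Fix an input and a bin on level $j$, and let $H$ count the blocks containing a sample for this pair. By (5), each block does so with conditional probability at least
$$\theta_j=\kappa(\ell_j/q)^n\ge c\kappa\,\varepsilon^{n/(s-1)}2^{jn/s}.$$
Thus $\mathbb Ee^{-H}\le(1-\theta_j/2)^{d'}$, and so $\mathbb P(H<k_j)\le\exp(k_j-d'\theta_j/2)$. On the other hand,
$$k_j+K\Lambda_j\le C\big(1+\tau^2\varepsilon^{-2s/(s-1)}\big)\Lambda_j,\qquad\Lambda_j\le C2^{jn/s}\log(1/\delta).$$
A sufficiently large constant in (b) therefore gives $\mathbb P(H<k_j)\le e^{-K\Lambda_j}$. Summing as in (A.4), coverage fails with probability at most $\delta/2$.

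*Part II: Error bound.* Suppose that the data cover $\mathcal P$ and that the conclusion of Lemma A.3 holds. This event has probability at least $1-\delta$ and does not depend on $\varphi$.

Apply Lemma A.2 with $h=F_i-\mathrm{id}$ and $\zeta=\xi$. By (A.1),
$$\|\hat y_t-F_i(x_t)\|\le C\varepsilon\Delta t\,r_j\qquad(t\in T_{Q,i},\ Q\in\mathcal P_j).$$
Apply it again with $h_i=\varphi\circ F_i-\varphi$ and $\zeta_t=\varphi(\hat y_t)-\varphi(F_i(x_t))$. The polynomials from Step 2 of Algorithm 1 satisfy
$$\|p_{Q,i}-h_i\|_{Q^*}+\ell_j\|D(p_{Q,i}-h_i)\|_{Q^*}\le C|\varphi|_{s+1}\varepsilon\Delta t\,r_j.\tag{A.6}$$

If $j\ge1$ and $x\in Q^*$, then $\|x\|\ge r_{j-1}-\ell_j/4\ge\frac38r_j$. On $Q_0^*$, use $h_0(0)=0$, $\ell_0=2r_0$ and the derivative bound in (A.6) to obtain
$$\|p_{Q_0,0}(x)-p_{Q_0,0}(0)-h_0(x)\|\le C|\varphi|_{s+1}\varepsilon\Delta t\|x\|.$$
The weights $\chi_Q(x)$ are nonnegative and sum to one. Therefore, on $\mathbb X$,
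$$\|(\mathcal K^{e_i}\varphi-\mathcal K_d^{e_i}\varphi)(x)\|\le C|\varphi|_{s+1}\varepsilon\Delta t\cdot\begin{cases}\|x\|,&i=0,\\1,&i\ge1.\end{cases}$$
Multiply by $|\lambda_i(u)|$, sum over $i$, and add (A.2). Since $|\lambda_0(u)|\le m+1$ and $\sum_{i\ge1}|u_i|\le\sqrt m\|u\|$, this gives (8).

*Part III: Bilinear form.* Take $\varphi=\Phi_\varepsilon$. Every term $\chi_Qp_{Q,i}$ is linear in $\Psi$, except for the contribution $\chi_{Q_0}p_{Q_0,i}(0)$. For $i=0$, Step 3 removes it. For $i\ge1$, it is affine in $\Psi$ on $\mathbb X$, because $\chi_{Q_0}=1-\sum_{Q\ne Q_0}\chi_Q$ there.

Hence $\mathcal K_d^{e_0}\Phi_\varepsilon=A\Phi_\varepsilon$ and $\mathcal K_d^{e_i}\Phi_\varepsilon=B_0e_i+(A+B_i)\Phi_\varepsilon$ for suitable matrices, which gives (2). The bound on $N$ follows from (6). Finally, (8) and $|\Phi_\varepsilon|_{s+1}\le2$ give (3). □

## Appendix B. Proof of Theorem 3.2

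*Part I: A family of plants.* Let $v$ be the first unit vector of $\mathbb R^n$. Fix $\psi\in C_c^\infty((-\frac12,\frac12)^n)$ with $0\le\psi\le1$, $\psi(0)=0$ and $\psi=1$ on $\mathbb B(v/4,1/16)$. Set
$$a=\min\{1/16,\ M/\|\psi\|_{C^s}\},\qquad\eta=2\cdot4^s\sqrt n\,\varepsilon/a.$$
Choose $\varepsilon_0$ so that $\eta\le1/2$. In this appendix, $\mathcal P$ is built with $\eta$ in place of $\varepsilon$. This substitution changes $d_{\rm opt}$ and $d_{\rm uni}$ only by constant factors.

For $\omega\in\{\pm1\}^{\mathcal P}$, let $G=0$ and
$$f_\omega(x)=a\sum_j\sum_{Q\in\mathcal P_j}\omega_Q\,\ell_j^s\,\psi\Big(\frac{x-z_Q}{\ell_j}\Big)v.$$
The supports are disjoint, $\ell_j\le1$ and $f_\omega(0)=0$, so these plants lie in $\Sigma$.

Each cube is invariant. On $Q\in\mathcal P_j$, the sampled flow depends only on $\omega_Q$. We denote it by $F_Q^\pm$ and note that $\|F_Q^\pm(x)-x\|\le a\Delta t\,\ell_j^s$. Queries outside $\mathbb X$ carry no information.

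The trajectory from $x_Q=z_Q+\ell_jv/4$ moves by at most $\ell_j/16$ during one sampling period, so it stays where the bump equals one. By (6),
$$F_Q^\pm(x_Q)=x_Q\pm a\Delta t\,\ell_j^sv,\qquad a\ell_j^s\ge2\sqrt n\,\varepsilon r_j>\varepsilon\|x_Q\|.$$
Every $\varepsilon$-accurate map therefore satisfies
$$\operatorname{sign}v^\top\big(\tilde F_0(x_Q)-x_Q\big)=\omega_Q\quad\text{for all }Q.\tag{B.1}$$

*Part II: Queries per shell.* Draw $\omega$ uniformly. By (B.1), the method recovers $\omega$ with probability at least $1-\delta$. Let $\mathcal D$ comprise the data and the method's internal randomness.

Each query is a function of the past data and this randomness, and each response depends on at most one sign. The likelihood thus factorizes over the cubes, so the signs are independent given $\mathcal D$. The sign of an unqueried cube remains uniform. If $d<|\mathcal P|$, the success probability would be at most $1/2$. Hence
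$$d\ge|\mathcal P|.\tag{B.2}$$

Now let $\sigma>0$, and let $d_Q$ be the number of queries in $Q$. The posterior log-odds of $\omega_Q$ are
$$L_Q=\frac1{2\sigma^2}\sum_{t:\,x_t\in Q}\big(\|y_t-F_Q^-(x_t)\|^2-\|y_t-F_Q^+(x_t)\|^2\big).$$
Given $\omega$ and the past, a query in $Q$ adds to $\omega_QL_Q$ a term with mean
$$\frac{\|F_Q^+(x_t)-F_Q^-(x_t)\|^2}{2\sigma^2}\le\frac{2a^2\ell_j^{2s}}{\tau^2}.$$
Since $\mathbb E[\omega_Q\mid\mathcal D]=\tanh(L_Q/2)$, we obtain
$$\mathbb E\big[|L_Q|\tanh(|L_Q|/2)\big]=\mathbb E[\omega_QL_Q]\le2a^2\ell_j^{2s}\tau^{-2}\,\mathbb Ed_Q.\tag{B.3}$$

Put $\Xi=\sum_Qe^{-|L_Q|}$. Given $\mathcal D$, any guess of $\omega$ is correct with probability at most
$$\prod_Q(1+e^{-|L_Q|})^{-1}\le(1+\Xi)^{-1}.$$
Thus $\mathbb E[\Xi/(1+\Xi)]\le\delta$, and Markov's inequality gives $\mathbb P(\Xi>4\delta)\le\frac14+\delta\le\frac12$.

On the event $\Xi\le4\delta\le\frac12$, every $|L_Q|$ is at least $\log2$, so $\tanh(|L_Q|/2)\ge\frac13$. On the same event, Jensen's inequality gives
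$$\frac1{N_j}\sum_{Q\in\mathcal P_j}|L_Q|\ge-\log\Big(\frac1{N_j}\sum_{Q\in\mathcal P_j}e^{-|L_Q|}\Big)\ge\log\frac{N_j}{4\delta}\ge c\Lambda_j.$$
The last step uses $N_j\ge2^{j\beta}$ and $\delta\le1/8$. Summing (B.3) over $\mathcal P_j$ and using (6) yields
$$\sum_{Q\in\mathcal P_j}\mathbb Ed_Q\ge c\,\tau^2\frac{N_j\Lambda_j}{(\eta r_j)^2}.\tag{B.4}$$
This is also trivially true for $\sigma=0$. Sum over $j$ and combine with (B.2) and (A.5) to obtain (i).

*Part III: Uniform sampling.* Here $\mathbb Ed_{Q_0}=d\,r_0^n$, so (B.4) with $j=0$ gives
$$d\ge c\,r_0^{-n}\tau^2(\eta r_0)^{-2}\log(1/\delta).$$
Moreover, $Q_0$ is unqueried with probability $(1-r_0^n)^d$, and the method then fails with conditional probability at least $1/2$. Thus $(1-r_0^n)^d\le2\delta$. As $r_0^n\le1/2$, this implies $d\ge\frac12r_0^{-n}\log\frac1{2\delta}$. Since $r_0\asymp\varepsilon^{1/(s-1)}$, the two bounds prove (ii).

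*Part IV: Dictionary size.* Let the space have dimension $N$. Adjoin the function $v^\top x$ and evaluate at the points $x_Q$. By (B.1), the resulting subspace of $\mathbb R^{\mathcal P}$ meets every open orthant. A proper subspace cannot do so, because it misses any open orthant whose signs agree with the nonzero entries of a normal vector. Hence $N+1\ge|\mathcal P|\ge3$, and (6) gives (iii).

*Part V: The term $\Delta t^2$.* Take $f=0$, $g_i=0$ for $i\ge2$, and $g_1(x)=a'(1+v^\top x)v$ on $\mathbb X$, extended by a smooth cutoff. Choose $a'\in(0,\frac12]$ so that the plant lies in $\Sigma$. Then $v^\top F(0,\pm e_1)=e^{\pm a'\Delta t}-1$, whereas $\mathcal M(0,\pm e_1)=\pm B_0e_1$. Adding the first components of the two errors in (3) gives
$$2c_u\ge2\cosh(a'\Delta t)-2\ge(a'\Delta t)^2.$$
This proves (iv). □

## Appendix C. Proof of Proposition 3.4

During one sampling period, trajectories from $\mathbb X$ stay in $\mathbb B(0,\sqrt n+(m+1)M)$. Multiply $f$ and $G$ by a fixed smooth cutoff equal to one on this ball. This leaves $F$ unchanged on $\mathbb X\times\mathbb U$ and enlarges $M$ by a constant factor. Now $F_i-\mathrm{id}$ is supported in a fixed ball and, by (A.1), has $C^s$ norm at most $C\Delta t$. Also, $F_i$ is a diffeomorphism with $\det DF_i\ge e^{-C\Delta t}$.

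Let $\mathcal H$ be the Hilbert space of functions $a^\top x+w(x)$ with $w\in H^s(\mathbb R^n)$, with squared norm $\|a\|^2+\sum_{|\nu|\le s}\|\partial^\nu w\|_{L^2}^2$. By the chain rule,
$$\partial^\nu(w\circ F_i)=(\partial^\nu w)\circ F_i+\sum_{1\le|\nu'|\le|\nu|}c_{\nu\nu'}\,(\partial^{\nu'}w)\circ F_i.$$
Each $c_{\nu\nu'}$ is a polynomial without constant term in the derivatives of $F_i-\mathrm{id}$, so $|c_{\nu\nu'}|\le C\Delta t$. A change of variables gives $\|w\circ F_i\|_{H^s}\le(1+C\Delta t)\|w\|_{H^s}$. Since also $\|a^\top(F_i-\mathrm{id})\|_{H^s}\le C\Delta t\|a\|$, we conclude that
$$\|\mathcal K^{e_i}\|_{\mathcal H\to\mathcal H}\le1+C\Delta t.$$

Choose a smooth orthonormal basis $(\psi_l)$ of $\mathcal H$ that begins with the coordinate functions. Let $\mathcal H_N$ be the span of its first $N$ elements, and set $\Phi^N=(\psi_l-\psi_l(0))_{l\le N}$. For a unit vector $a\in\mathbb R^N$, the function $\varphi_a=\sum_la_l\psi_l$ has norm one. Sobolev embedding gives $|\varphi_a|_2\le C$, and hence $|\Phi^N|_2\le C$. The restriction $\mathcal H\to C^1(\mathbb X)$ is compact, so
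$$\eta_N:=\sup\{\|D\rho\|_{\mathbb X}:\rho\perp\mathcal H_N,\ \|\rho\|_{\mathcal H}\le1\}\to0.$$

Define $(A_i)_{lk}=\langle\mathcal K^{e_i}\psi_l,\psi_k\rangle$ for $l,k\le N$. Then $\|A_i\|\le1+C\Delta t$. Let $\rho$ be the component of $\mathcal K^{e_i}\varphi_a$ orthogonal to $\mathcal H_N$. For $x\in\mathbb X$,
$$a^\top\big(\Phi^N(F_i(x))-\Phi^N(F_i(0))-A_i\Phi^N(x)\big)=\rho(x)-\rho(0)\le C\eta_N\|x\|.$$

Set $A=A_0$ and, for $i\ge1$, $B_i=A_i-A_0$ and $B_0e_i=\Phi^N(F_i(0))$. Since $\|F_i(0)\|\le C\Delta t$, these matrices obey the stated norm bounds. Take the supremum over $a$ and use (A.2) and $F_0(0)=0$. This gives (3) with constants $C\eta_N$ and $C\Delta t^2$. Corollary 3.3 completes the proof. □

## Appendix D. Proof of Theorem 4.1

Let $A_c=Df(0)$ and $B_c=G(0)$. For $u\in\mathbb U$ and $t\le1$, Grönwall's inequality gives
$$\|X_t(x,u)-x\|\le Ct(\|x\|+\|u\|).\tag{D.1}$$
Inserting this into the integral equation and expanding $f$ and $G$ at the origin, we obtain
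$$\|F(x,u)-x-\Delta t(A_cx+B_cu)\|\le C\Delta t(\Delta t+\|x\|)(\|x\|+\|u\|).\tag{D.2}$$
Combine (D.2) with (8) for $\varphi=\mathrm{id}$, and let $(x,u)\to0$ along rays. This yields
$$\|\hat A-A_c\|+\|\hat B-B_c\|\le C\gamma.\tag{D.3}$$

*Part I: Stability.* Suppose the design is accepted, so that $0<\alpha\le1$. Put $V(x)=x^\top P^{-1}x$. For $x\in\mathcal W_0$, let $z=P^{-1}x$ and $u=Lz$. Then
$$\alpha\|z\|^2\le V(x)\le\|z\|^2,\qquad\max\{\|x\|,\|u\|\}\le\|z\|\le\alpha/C_1\le1.$$
In particular, $(x,u)\in\mathbb X\times\mathbb U$. By (D.1)–(D.3), the increment $w=F(x,u)-x$ satisfies
$$\|w\|\le C\Delta t\|z\|,\qquad\|w-\Delta t(\hat AP+\hat BL)z\|\le C\Delta t(\gamma+\|z\|)\|z\|.$$
Using (9) and $\Delta t\le\gamma$, we find a constant $C'$, independent of $C_1$, such that
$$V(F(x,u))-V(x)=2z^\top w+w^\top P^{-1}w\le\Delta t\|z\|^2\big(-2\alpha+C'(\gamma/\alpha+\|z\|)\big).$$
Further, (8) and the Lipschitz continuity of $F$ give a constant $C''$ with
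$$\|F(x,u)-\hat F(z_S,u)\|\le C''\gamma\Delta t\qquad(x\in S,\ u\in\mathbb U).\tag{D.4}$$

Fix $C_1=\max\{1,2C',C''\}$. Both $\gamma/\alpha$ and $\|z\|$ are at most $\alpha/C_1$, so
$$V(F(x,\mu(x)))\le(1-\alpha\Delta t)V(x)\quad\text{on }\mathcal W_0.$$
Thus $\mathcal W_0$ is invariant, and the sampled states in it decay at rate $\alpha/2$. Between sampling instants, the decay follows from (D.1) and $\|\mu(x)\|\le\|x\|/\alpha$.

By (D.4), the closed loop maps $\mathcal W_{k+1}\setminus\mathcal W_k$ into $\mathcal W_k$. All states in $\mathcal X_{\rm RoA}$ therefore reach $\mathcal W_0$ within a common finite time, along uniformly bounded trajectories. Since $\mathcal W_0\supseteq\mathbb B(0,\alpha^2/C_1)$, initial states outside $\mathcal W_0$ are bounded away from zero. The transient can thus be absorbed into $\Gamma$, which proves (i).

*Part II: Acceptance.* By stabilizability and scaling, there are $P_\star$, $L_\star$ and $\alpha_0>0$ with $\alpha_0I\preceq P_\star\preceq I$, $\|L_\star\|\le1$ and
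$$A_cP_\star+B_cL_\star+(A_cP_\star+B_cL_\star)^\top\preceq-3\alpha_0I.$$
By (D.3), the triple $(\alpha_0,P_\star,L_\star)$ is feasible for (9) when $\gamma$ is small. Then $\alpha\ge\alpha_0$, and the design is accepted if also $\gamma\le\alpha_0^2/C_1$. In that case, $\mathcal W_0\supseteq\mathbb B(0,r_\star)$ with $r_\star=\alpha_0^2/C_1$.

*Part III: The region of attraction contains $\mathcal C$.* Each point of $\mathcal C$ can be steered in finite time, within the interior of $\mathbb X$, to a point of norm less than $r_\star/2$. Solutions of (1) depend continuously on the initial state and on the input in $L^1$. By mollification and convexity of $\mathbb U$, we may therefore take the input to be Lipschitz, and the same input works for nearby initial states.

By compactness, there are $T,\Theta,\theta>0$ with the following property. Each $x\in\mathcal C$ has a $\Theta$-Lipschitz $\mathbb U$-valued input and a time $T_x\le T$ whose trajectory $\bar x$ satisfies
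$$\mathbb B(\bar x(t),\theta)\subseteq\mathbb X\ \text{ on }[0,T_x],\qquad\|\bar x(T_x)\|\le r_\star/2.$$

Let $\bar k=\lfloor T_x/\Delta t\rfloor$ and $\bar x_k=\bar x(k\Delta t)$. Choose $\bar u_k\in\mathbb U_\Delta$ within $\Delta t$ of the input at time $k\Delta t$. By Grönwall's inequality,
$$\|\bar x_{k+1}-F(\bar x_k,\bar u_k)\|\le C(1+\Theta)\Delta t^2,$$
and $F(\cdot,u)$ has Lipschitz constant at most $e^{C\Delta t}$. Define $\rho_0=0$ and
$$\rho_{k+1}=e^{C\Delta t}(\rho_k+\Delta t^2)+2C_1\gamma\Delta t+C(1+\Theta)\Delta t^2.$$
Then $\rho_k\le C(1+\Theta)Te^{CT}\gamma$ for $k\le\bar k$. Also $\|\bar x_{\bar k}\|\le r_\star/2+C\Delta t$. For $\gamma$ below a threshold independent of $x\in\mathcal C$, all balls $\mathbb B(\bar x_k,\rho_k)$ with $k\le\bar k$ therefore lie in $\mathbb X$, and the last one lies in $\mathcal W_0$.

If a cube $S$ meets $\mathbb B(\bar x_k,\rho_k)$ with $k<\bar k$, then $\|z_S-\bar x_k\|\le\rho_k+\Delta t^2$. By (D.4) and the definition of $\rho_{k+1}$,
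$$\mathcal B(S,\bar u_k)\subseteq\mathbb B(\bar x_{k+1},\rho_{k+1}).$$
Backward induction in (10) gives $\mathbb B(\bar x_k,\rho_k)\subseteq\mathcal W_{\bar k-k}$. For $k=0$, this shows $x\in\mathcal X_{\rm RoA}$ and proves (ii). □

## References

Babuška, I., Melenk, J. M. (1997). The partition of unity method. *Int. J. Numer. Methods Eng.* 40.

Bold, L., Philipp, F., Schaller, M., Worthmann, K. (2024). Kernel-based Koopman approximants for control: Flexible sampling, error analysis, and stability. arXiv:2412.02811.

Chatzikiriakos, N., Strässer, R., Allgöwer, F., Iannelli, A. (2024). End-to-end guarantees for indirect data-driven control of bilinear systems with finite stochastic data. arXiv:2409.18010.

Elia, N., Mitter, S. K. (2001). Stabilization of linear systems with limited information. *IEEE Trans. Autom. Control* 46.

Feige, U., Raghavan, P., Peleg, D., Upfal, E. (1994). Computing with noisy information. *SIAM J. Comput.* 23.

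Grüne, L., Junge, O. (2008). Global optimal control of perturbed systems. *J. Optim. Theory Appl.* 136.

Higuchi, Y., Sato, K. (2026). Contraction-based model predictive control using bilinear Koopman realizations with proportional error bounds. arXiv:2609.34844.

Köhne, F., Philipp, F., Schaller, M., Schiela, A., Worthmann, K. (2025). $L^\infty$-error bounds for approximations of the Koopman operator by kernel extended dynamic mode decomposition. *SIAM J. Appl. Dyn. Syst.* 24.

Liu, J. (2017). Robust abstractions for control synthesis: Completeness via robustness for linear-temporal properties. *Proc. HSCC*.

Michalska, H., Mayne, D. Q. (1993). Robust receding horizon control of constrained nonlinear systems. *IEEE Trans. Autom. Control* 38.

Nüske, F., Peitz, S., Philipp, F., Schaller, M., Worthmann, K. (2023). Finite-data error bounds for Koopman-based prediction and control. *J. Nonlinear Sci.* 33.

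Peitz, S., Otto, S. E., Rowley, C. W. (2020). Data-driven model predictive control using interpolated Koopman generators. *SIAM J. Appl. Dyn. Syst.* 19.

Schimperna, I., Worthmann, K., Schaller, M., Bold, L., Magni, L. (2025). Data-driven model predictive control: Asymptotic stability despite approximation errors exemplified in the Koopman framework. arXiv:2505.05951.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* 8.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.

Strässer, R., Schaller, M., Worthmann, K., Berberich, J., Allgöwer, F. (2024). SafEDMD: A Koopman-based data-driven controller design framework for nonlinear dynamical systems. arXiv:2402.03145.

Strässer, R., Schaller, M., Berberich, J., Worthmann, K., Allgöwer, F. (2025). Kernel-based error bounds of bilinear Koopman surrogate models for nonlinear data-driven control. arXiv:2503.13407.

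Strässer, R., Berberich, J., Schaller, M., Worthmann, K., Allgöwer, F. (2026). Koopman meets input-output data: Data-driven output-feedback control of nonlinear systems with closed-loop guarantees. arXiv:2606.07758.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wendland, H. (2004). *Scattered Data Approximation*. Cambridge University Press.

Williams, M. O., Kevrekidis, I. G., Rowley, C. W. (2015). A data-driven approximation of the Koopman operator: Extending dynamic mode decomposition. *J. Nonlinear Sci.* 25.
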